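# Bayesian Inference with a Generic Ferromagnetic Signal: No Hard Phase in the Planted Spin Glass with Noisy or Numerous Random Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structure in a signal can open a hard phase, where the data hold more information than known efficient algorithms extract. We ask whether ferromagnetic structure can do so. The signal is drawn from a zero-field Ising model with coupling $\kappa\ge0$ on any locally convergent sequence of graphs of maximum degree $\Delta$. It is observed through a planted spin glass of strength $\beta$ on an independent Erdős–Rényi graph of mean degree $c$. Assume that $\tanh^2\beta\le1/2$ or $c\ge\max\{60,10\ln2\Delta\}$, and that $\kappa$ avoids a countable set, which is empty for hypercubic lattices and random regular graphs. We prove that the cavity equation has at most one informative fixed point and gives the Bayes-optimal overlap, and that a polynomial-time algorithm attains this overlap to any fixed accuracy. The prior need not be solvable or locally tree-like: the critical three-dimensional Ising model is included. We also construct an antiferromagnetic prior for which reconstruction is possible although the uninformative fixed point is stable.

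## I. Introduction

In high-dimensional inference, the best estimate allowed by the data may be out of reach of efficient algorithms. The cavity method detects this through the coexistence of two stable fixed points. One is reached from an initial condition informed of the signal, and the other from an almost uninformed one. Whether they coexist depends on the prior. Sparse priors can produce a hard phase [1]. Neural priors produce one in some problems [2] and appear not to in others [3].

Dell'Abate and Budzynski [4] recently studied the planted spin glass with a signal drawn from an Ising model on a random regular graph. Their population dynamics found a single fixed point for paramagnetic and ferromagnetic priors, and Belief Propagation (BP) ran into difficulty only for strongly antiferromagnetic ones. This suggests a question. Is the absence of a hard phase a feature of their tree-like prior, or is it a consequence of ferromagnetism on any graph?

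We study this in a variant mentioned in [4], where the observations lie on a separate random graph. The graph of the prior can then be arbitrary. Locating the reconstruction threshold would not answer the question, since a continuous transition can be followed by a discontinuous one at larger signal strength [5]. The whole informative branch has to be controlled, for priors whose free energy is unknown.

We show that ferromagnetism suffices, under two restrictions. The observations must be noisy enough or numerous enough, and the prior must not sit exactly at a jump of its energy. For every locally convergent sequence of bounded-degree graphs, informed and weakly informed iterations then have the same limit, and its overlap is optimal and can be approached in polynomial time. The main tool is a contraction inequality that holds uniformly over all ferromagnets. The agreement of the two iterations can fail when $\kappa<0$.

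Section II defines the model and Section III states the results. Section IV lists what remains open. All proofs are in the appendices.

## II. Set-up of the Problem

### A. Definition of the model

#### 1. The planted spin glass with a ferromagnetic prior

Let $G_N=(V,E)$ have $N$ vertices and maximum degree at most $\Delta$. The signal $s\in\{\pm1\}^V$ has law

$$P_\kappa(s)\propto\prod_{(i,j)\in E}e^{\kappa s_is_j}.$$

We receive a Poisson$(cN/2)$ number of independent observations $(i,j,J)$. The pair $(i,j)$ is uniform in $V^2$, and $J\in\{\pm1\}$ has probability $e^{\beta Js_is_j}/(2\cosh\beta)$. The graph and the parameters are known, with $0<c,\beta<\infty$. We write

$$b=\tanh\beta,\qquad\lambda=cb^2 .$$

Let $\Lambda_R(v)$ be the ball of radius $R$ around $v$. We assume that $G_N$ *converges locally* to a random rooted graph $(\mathbb G,o)$: for each $R$, the ball around a uniform vertex converges in law to $\Lambda_R(o)$.

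For $\kappa\ge0$, let $\mu^\pm$ be the plus and minus states on $\mathbb G$, and let $\mu=(\mu^++\mu^-)/2$. The prior correlations are $C_{ij}=\langle s_is_j\rangle$, computed on the finite graph or under $\mu$ according to context. Define

$$B=\mathbb E\sum_{j\in\mathbb G}C_{oj}^2\in[1,\infty],\qquad e(\kappa)=\mathbb E\sum_{j\sim o}C_{oj}.$$

We call $\kappa$ *generic* if $e$ is continuous at $\kappa$. Since $e$ is nondecreasing, all but countably many values are generic.

#### 2. Relation with previous works

For independent uniform labels, Mossel, Neeman and Sly [6] proved that a rough estimate followed by BP is optimal in the two-group block model at large signal-to-noise ratio. Abbe, Cornacchia, Gu and Polyanskiy [7] enlarged the range by contracting a potential between two ordered message laws. Yu and Polyanskiy [8] proved uniqueness for all parameters. These uniqueness results concern Ising models on trees. We borrow the two-stage algorithm from [6] and the use of ordered laws and potentials from [7].

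For general structured priors, Aubin et al. [3] obtained a variational formula in the dense model. They checked uniqueness of its stable fixed point numerically for particular neural priors.

Our contraction inequality combines the correlation inequality of Ding, Song and Sun [9] with the linear-estimation bound on posterior covariances used by El Alaoui and Montanari [10]. The rough estimate adapts the walk polynomials and colour coding of Hopkins and Steurer [11], with the prior covariance inserted between steps as in [3]. Lemma 5 extends an argument given for tree-like graphs in [12].

### B. Bayesian estimators and the cavity equation

The overlap is $O(s,\hat\sigma)=N^{-1}\sum_is_i\hat\sigma_i$. The global sign cannot be recovered, so the optimal performance is

$$O_N^{\rm opt}=\sup_{\hat\sigma}\mathbb E|O(s,\hat\sigma)|,$$

where the supremum is over all estimators.

The cavity equation acts on laws $\nu$ on $[0,1]$, which describe the reliability of a message. Each site $j$ receives a Poisson$(c)$ number of independent pairs $(u,\xi)$. Here $u\sim\nu$ is independent of $s$, and $\xi\in\{\pm1\}$ has conditional mean $bus_j$. These pairs act on the posterior through the field

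$$y_j=\sum\xi\operatorname{atanh}(bu).$$

With $s\sim\mu$, set

$$\mathcal F\nu=\text{law of }\big|\mathbb E[s_o\mid\mathbb G,y]\big| .$$

The cavity equation is $\nu=\mathcal F\nu$. It always has the uninformative solution $\delta_0$. We write $\mathcal F_N$ for the same map built from a prior on $N$ spins with a uniform root, and we put

$$q(\nu)=\int u^2\,d\nu,\qquad\Omega(\nu)=\int u\,d\nu .$$

Write $\nu\preceq\nu'$ if $\int\psi\,d\nu\le\int\psi\,d\nu'$ for all even, convex, continuous $\psi$ on $[-1,1]$. By Blackwell's theorem, observations of type $\nu$ can then be simulated from observations of type $\nu'$. By Jensen's inequality, $\mathcal F$ and $\mathcal F_N$ preserve this order. Its largest element is $\delta_1$.

## III. Results

### A. Phase diagram

**Theorem 1.** *Let $G_N$ have maximum degree at most $\Delta$ and converge locally, and let $\kappa\ge0$ be generic. Assume that*

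$$\tanh^2\beta\le\tfrac12\qquad\text{or}\qquad c\ge\max\{60,\,10\ln(2\Delta)\}.\tag{1}$$

*(i) There is a fixed point $\nu_*$ of $\mathcal F$ such that $\mathcal F^L\nu\to\nu_*$ weakly for every $\nu\ne\delta_0$. It differs from $\delta_0$ exactly when $\lambda B>1$.*

*(ii) The optimal overlap $O_N^{\rm opt}$ converges to $\Omega(\nu_*)$.*

*(iii) For every $\eta>0$, a randomized polynomial-time algorithm returns $\hat\sigma$ with*

$$\liminf_N\mathbb E|O(s,\hat\sigma)|\ge\Omega(\nu_*)-\eta .$$

The first alternative in (1) says that each observation is wrong with probability at least $(1-1/\sqrt2)/2\approx0.146$. It places no condition on $c$ or $\Delta$. The second allows every $\beta$. The algorithm uses finitely many constants that depend on $\eta$, the parameters and the law of $\mathbb G$.

The hypothesis $\kappa\ge0$ cannot be dropped. In the next statement $\mathbb G$ is finite and $\mu$ is its Boltzmann measure.

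**Theorem 2.** *For every $c>0$ there are a finite graph $G_0$, a coupling $\kappa<0$ and a strength $\beta$ with $\tanh^2\beta\le1/2$ such that the following holds. If $G_N$ consists of disjoint copies of $G_0$, then $\liminf O_N^{\rm opt}>0$, whereas $\mathcal F^L\nu\to\delta_0$ whenever $q(\nu)$ is small enough.*

This is the usual cavity signature of a hard phase. It is not a complexity lower bound.

### B. A detailed picture

#### 1. The contraction inequality

Let $\Psi(\nu)=\int\psi\,d\nu$, where

$$\psi(u)=\tfrac12\big[(1+u)\ln(1+u)+(1-u)\ln(1-u)\big].$$

This is the information that a message carries about a uniform spin. Let $\omega=\mathbb E\tanh^2y_j$ and $t(\nu)=\omega/(1-\omega)$. The number $t(\nu)$ does not depend on the prior.

**Proposition 3.** *Consider any zero-field Ising prior on $N$ spins with nonnegative couplings. If $b^2\le1/2$ and $\delta_0\ne\nu\preceq\nu'$, then $\lambda q(\nu)<t(\nu)$ and*

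$$\frac{\Psi(\mathcal F_N\nu')-\Psi(\mathcal F_N\nu)}{q(\mathcal F_N\nu)}\le\frac{\lambda q(\nu)}{t(\nu)}\cdot\frac{\Psi(\nu')-\Psi(\nu)}{q(\nu)} .\tag{2}$$

Stronger correlations in the prior amplify the gap between two message laws. Inequality (2) says that they amplify $q$ by a larger factor. Two distinct, ordered, informative fixed points therefore cannot coexist.

#### 2. Lattice and random regular priors

For tori converging to $\mathbb Z^D$, the free state equals $\mu$ at every temperature [13]. Free correlations are left-continuous in $\kappa$ and plus correlations are right-continuous, so every $\kappa\ge0$ is generic. For example, when $D=3$ and $c\ge60$, Theorem 1 covers the whole quadrant $\kappa\ge0$, $\beta>0$.

For random $d$-regular graphs, $\mathbb G$ is the regular tree. The plus state is determined by the largest solution of $h=(d-1)\operatorname{atanh}(\tanh\kappa\tanh h)$, which is continuous in $\kappa$. Again every $\kappa\ge0$ is generic. Under (1), Theorem 1 thus applies to the prior of [4] below, at and above its ferromagnetic transition.

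## IV. Discussion and Perspectives

In the range of Theorem 1, ferromagnetic structure changes the optimal overlap but leaves it computable, whatever the geometry of the prior. Theorem 2 shows that frustration inside finite components is already enough to make the cavity iteration bistable.

Three cases remain open. The first is that of few and very reliable observations, excluded by (1). For $\kappa=0$ uniqueness is known there [8]. The second is that of non-generic couplings, if any exist. The third is the geometry simulated in [4], where the observations lie on the edges of the prior graph. Our proof uses the independence of the two graphs to turn observations into external fields, and does not cover that case.

## Appendix A: Contraction on a finite graph

We use the FKG, Griffiths and GHS inequalities freely [14]. Write $m_i$ and $\Sigma_{ij}$ for the posterior means and covariances given $y$. In particular, $\Sigma_{ii}=1-m_i^2$.

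### 1. Two bounds on the posterior covariance

Theorem 1.1 of [9] states that, in a finite ferromagnet with arbitrary real fields $g$ and fields $h$ valued in $[0,\infty]$,

$$\langle s_i\rangle_{g+h}-\langle s_i\rangle_{g-h}\le\langle s_i\rangle_h-\langle s_i\rangle_{-h}.$$

Take $g=y$, with $h=\infty$ at $j$ and zero elsewhere. The two sides are $2\Sigma_{ij}/\Sigma_{jj}$ and $2C_{ij}$. With FKG and symmetry, this gives

$$0\le\Sigma_{ij}\le C_{ij}\min(\Sigma_{ii},\Sigma_{jj}).\tag{A1}$$

The variable $\tanh y_j$ is the posterior mean of a uniform spin given its own observations. Its conditional mean given $s$ is therefore $\omega s_j$, and its second moment is $\omega$. So $\omega^{-1}\tanh y_j$ equals $s_j$ plus conditionally independent centred noise of variance $1/t$, where $t=t(\nu)$.

The best linear estimator based on these variables has error covariance $C(I+tC)^{-1}$. This dominates $\mathbb E\Sigma$ in the semidefinite order. Hence $\operatorname{Tr}[(I+tC)\mathbb E\Sigma]\le\operatorname{Tr}C=N$, which is

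$$\frac1N\operatorname{Tr}(C\,\mathbb E\Sigma)\le\frac{q(\mathcal F_N\nu)}{t(\nu)} .\tag{A2}$$

Next put $x_j=\sum bu\xi$, summed over the observations at $j$, and write $q=q(\nu)$. Given $s$, the variable $x_j$ has mean $\lambda qs_j$ and variance $\lambda q$. The estimator $x_j/(1+\lambda q)$ has mean square error $1/(1+\lambda q)$. It is unbounded, so it is strictly worse than the optimal estimator of a uniform spin, whose error is $1-\omega=1/(1+t)$. Thus $\lambda q<t$.

### 2. Interpolation

Let $\nu_\tau=(1-\tau)\nu+\tau\nu'$, and let $\mathbb E_\tau$ denote expectation with observations of type $\nu_\tau$. Fix $i,j$. A superscript $\theta$ indicates an extra field $\operatorname{atanh}\theta$ at $j$. Then

$$m_i^\theta=m_i+\frac{\theta\Sigma_{ij}}{1+\theta m_j},\qquad\partial_\theta m_i^\theta=\frac{\Sigma_{ij}}{(1+\theta m_j)^2}=\frac{\Sigma^\theta_{ij}}{1-\theta^2}.\tag{A3}$$

For an even function $f$, put

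$$H_{ij}(\theta)=\sum_{\xi=\pm1}\frac{1+\xi\theta m_j}{2}\,f(m_i^{\xi\theta}).$$

Differentiation with respect to the intensity of a Poisson process [15] gives

$$\frac d{d\tau}\int f\,d(\mathcal F_N\nu_\tau)=\frac cN\sum_{i,j}\mathbb E_\tau\int H_{ij}(bu)\,(\nu'-\nu)(du).\tag{A4}$$

Both $1+\theta m_j$ and $(1+\theta m_j)m_i^\theta$ are affine in $\theta$. The terms in $f'$ therefore cancel in the second derivative, and

$$H_{ij}''(\theta)=\sum_\xi\frac{1+\xi\theta m_j}2\,f''(m_i^{\xi\theta})\Big(\frac{\Sigma_{ij}^{\xi\theta}}{1-\theta^2}\Big)^2 .\tag{A5}$$

### 3. Proof of Proposition 3

Take $f=\psi$, so that $f''(m_i^\theta)=1/\Sigma_{ii}^\theta$. By (A1), $(\Sigma_{ij}^\theta)^2/\Sigma_{ii}^\theta\le C_{ij}\Sigma_{ij}^\theta$. By (A3),

$$\sum_\xi\frac{1+\xi\theta m_j}2\Sigma_{ij}^{\xi\theta}=\Sigma_{ij}\frac{1-\theta^2}{1-\theta^2m_j^2}\le\Sigma_{ij}.$$

Hence $H_{ij}''(\theta)\le C_{ij}\Sigma_{ij}/(1-\theta^2)^2$.

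For $b^2\le1/2$ we have $(1-b^2u^2)^2\ge1-u^2$. The function $b^2C_{ij}\Sigma_{ij}\psi(u)-H_{ij}(bu)$ is then even and convex, so its integral against $\nu'-\nu$ is nonnegative. The right side of (A4) is therefore at most

$$\frac\lambda N\operatorname{Tr}(C\,\mathbb E_\tau\Sigma)\,\big[\Psi(\nu')-\Psi(\nu)\big].$$

Since $\nu\preceq\nu_\tau$, the matrix $\mathbb E_0\Sigma-\mathbb E_\tau\Sigma$ is positive semidefinite, as is $C$. We may thus replace $\mathbb E_\tau$ by $\mathbb E_0$. Applying (A2) and integrating over $\tau$ proves (2). ∎

### 4. Large signal-to-noise ratio

Let $\tilde\Psi(\nu)=\int(1-\sqrt{1-u^2})\,d\nu$.

**Lemma 4.** *Let the prior be a ferromagnet of maximum degree at most $\Delta$. Suppose that $\lambda\ge\max\{30,5\ln2\Delta\}$, $\nu\preceq\nu'$ and $q(\nu)\ge4/5$. Then*

$$\tilde\Psi(\mathcal F_N\nu')-\tilde\Psi(\mathcal F_N\nu)\le0.9\,\big[\tilde\Psi(\nu')-\tilde\Psi(\nu)\big].$$

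*Proof.* Now $f''(u)=(1-u^2)^{-3/2}$. Let $m_j^{\pm}$ be the posterior mean of $s_j$ given $s_i=\pm1$, and put $\iota=(m_j^+-m_j^-)/2=\Sigma_{ij}/\Sigma_{ii}\in[0,1]$. Bayes' rule gives

$$1-(m_i^\theta)^2=\Sigma_{ii}\frac{(1+\theta m_j^+)(1+\theta m_j^-)}{(1+\theta m_j)^2}.$$

With (A3) and (A5),

$$H_{ij}''(\theta)=\frac{\iota^2\sqrt{\Sigma_{ii}}}{2}\sum_\xi\big[(1+\xi\theta m_j^+)(1+\xi\theta m_j^-)\big]^{-3/2}.$$

The smaller factor in the bracket is at least $1-|\theta|$. The larger is at least $1-|\theta|+2|\theta|\iota\ge\iota$. Hence

$$H_{ij}''(bu)\le\sqrt{\Sigma_{ij}}\,(1-|u|)^{-3/2}\le2^{3/2}\sqrt{\Sigma_{ij}}\,f''(u).$$

As before, (A4) yields a contraction factor at most $2^{3/2}\lambda\sup_{\tau,i}\sum_j\sqrt{\mathbb E_\tau\Sigma_{ij}}$.

We bound this by disagreement percolation [16]. For independent posterior samples $\sigma,\sigma'$,

$$\Sigma_{ij}=\tfrac12\langle(\sigma_i-\sigma_i')(\sigma_j-\sigma_j')\rangle .$$

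Exchanging the samples on the component of $i$ in $\{\sigma\ne\sigma'\}$ preserves their weight. So $\Sigma_{ij}$ is at most twice the probability that a path of disagreement joins $i$ to $j$.

On such a path, one of $\sum\sigma_ly_l$ and $\sum\sigma'_ly_l$ is nonpositive. Both $(\sigma,y)$ and $(\sigma',y)$ have the law of $(s,y)$. For a given path with $k$ vertices, the event thus has probability at most $2Z^k$, where

$$Z=\mathbb E_\tau e^{-s_ly_l}=\exp\Big(-c\int\big(1-\sqrt{1-b^2u^2}\big)d\nu_\tau\Big)\le e^{-2\lambda/5}.$$

Therefore

$$\sum_j\sqrt{\mathbb E_\tau\Sigma_{ij}}\le2\sum_{k\ge1}\Delta^{k-1}Z^{k/2}\le4e^{-\lambda/5}.$$

Finally, $2^{7/2}\lambda e^{-\lambda/5}<0.9$ for $\lambda\ge30$. ∎

## Appendix B: The infinite-volume limit

### 1. Local statistics of the signal

**Lemma 5.** *Let $\kappa\ge0$ be generic. Let $\phi$ be a function of a rooted ball of radius $r$ with its spins, invariant under flipping all spins. Then $N^{-1}\sum_v\phi(\Lambda_r(v),s)$ converges in probability to its expectation under $(\mathbb G,o,\mu)$.*

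*Proof.* The case $\kappa=0$ is immediate. Let $e_N(\kappa,h)=N^{-1}\sum_v\sum_{v'\sim v}\langle s_vs_{v'}\rangle$, computed in a uniform field $h$.

*The energy.* Fix $0\le\kappa'<\kappa$ and $h>0$. By GHS, magnetizations are concave along nonnegative changes of a nonnegative field. In particular,

$$\sum_j\operatorname{Cov}_h(s_v,s_j)\le1/h.\tag{B1}$$

Take an edge $(v,v')$ at coupling $\kappa'$. Some sphere $S$ around $v$, of radius between $2$ and $R+1$, satisfies $\sum_{j\in S}\operatorname{Cov}_h(s_v+s_{v'},s_j)\le2/(hR)$. By GHS, adding a field $\kappa'\Delta$ on $S$ raises $\langle s_v+s_{v'}\rangle$ by at most $2\kappa'\Delta/(hR)$. The same bound holds for $\langle s_vs_{v'}\rangle$, because $s_v+s_{v'}-s_vs_{v'}$ is increasing.

By Griffiths, the new correlation dominates the one in $\Lambda_{R+1}(v)$ with plus boundary. Letting $N$ and then $R$ diverge gives $\liminf e_N(\kappa',h)\ge e(\kappa')$.

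The log-partition function is convex in $\kappa$, and the field changes it by at most $hN$. So

$$e_N(\kappa,0)\ge e_N(\kappa',h)-\frac{4h}{\kappa-\kappa'} .$$

Let $N\to\infty$, then $h\downarrow0$, then $\kappa'\uparrow\kappa$. Genericity gives $\liminf e_N(\kappa,0)\ge e(\kappa)$.

*Even correlations.* For $A\subset\Lambda_r(v)$ write $s_A=\prod_{i\in A}s_i$ and

$$d_A=\langle s_A\rangle^+_{\Lambda_R(v)}-\langle s_A\rangle_{G_N}\ge0 .$$

When $A$ is an edge, the energy bound shows that $d_A\to0$ on average over $v$, as $N$ and then $R$ diverge. Lebowitz's inequality [17] for these two measures reads

$$d_{A'}\ge\big|\langle s_A\rangle^+\langle s_As_{A'}\rangle-\langle s_As_{A'}\rangle^+\langle s_A\rangle\big| .$$

For an edge $A$ we have $\langle s_A\rangle\ge\tanh\kappa$, so $d_{A\triangle A'}\tanh\kappa\le d_A+d_{A'}$. Every even subset of the ball is a symmetric difference of boundedly many edges. Hence $d_A\to0$ on average for all even $A$.

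Since $\phi$ is a combination of even monomials, its average has the stated limiting mean. For monomials around two distant centres, Griffiths gives $0\le\operatorname{Cov}(s_A,s_{A'})\le d_A+d_{A'}$. So the variance tends to zero. ∎

### 2. Irrelevance of the boundary of a ball

Define a local and an informed estimate,

$$m_R^{\rm loc}=\mathbb E[s_o\mid\Lambda_R(o),y_{\Lambda_R(o)}],\qquad m_R^{\rm inf}=\mathbb E[s_o\mid\mathbb G,y,s_{\Lambda_R(o)^c}].$$

Let $\mathcal F_R^{\rm loc}\nu$ and $\mathcal F_R^{\rm inf}\nu$ be the laws of their absolute values. Each estimate is a continuous function of finitely many fields, so both maps are continuous. The first increases with $R$, the second decreases, and $\mathcal F$ lies between them.

**Lemma 6.** *Let $\kappa\ge0$ be generic and let $\nu_R\to\nu\ne\delta_0$. Then $\mathcal F_R^{\rm loc}\nu_R$, $\mathcal F_R^{\rm inf}\nu_R$ and $\mathcal F\nu_R$ converge to $\mathcal F\nu$. Also $\mathcal F_N\nu\to\mathcal F\nu$.*

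*Proof.* First keep $\nu$ fixed. Martingale convergence gives $m_R^{\rm loc}\to\mathbb E[s_o\mid\mathbb G,y]$. We show that $m_R^{\rm inf}$ has the same limit.

Fix $\mathbb G$. In the next two steps, also condition on the numbers and reliabilities of the observations. Realize each $\xi$ as an increasing function of its spin and of an independent uniform variable.

*Positive field.* Draw $s$ from the plus state $\mu_h$ in a field $h>0$. Let $S$ be the sphere of radius $R+1$, and put

$$X_R^h=\mathbb E_h[s_o\mid y_{\Lambda_R}],\qquad Y_R^h=\mathbb E_h[s_o\mid y_{\Lambda_R},s_S].$$

Reveal the spins of $S$ one at a time. If $\mathcal G$ is the information available before $s_j$ is revealed, the martingale increment has conditional variance

$$\frac{\operatorname{Cov}(s_o,s_j\mid\mathcal G)^2}{\operatorname{Var}(s_j\mid\mathcal G)}\le\operatorname{Cov}(s_o,s_j\mid\mathcal G).$$

Both $\mathbb E[s_o|\mathcal G]$ and $\mathbb E[s_j|\mathcal G]$ are increasing in the spins and the uniform variables. They are positively correlated by FKG, so $\mathbb E\operatorname{Cov}(s_o,s_j|\mathcal G)\le\operatorname{Cov}_h(s_o,s_j)$. The bound (B1) also holds for $\mu_h$, and therefore

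$$\mathbb E(X_R^h-Y_R^h)^2\le\sum_{j\in S}\operatorname{Cov}_h(s_o,s_j)\xrightarrow[R\to\infty]{}0 .$$

*Zero field.* Couple $\mu_h$ and $\mu_0=\mu^+$ monotonically, with the same uniform variables. Then $X_R^h\ge X_R^0$ and $Y_R^h\ge Y_R^0$. Both differences have mean $\mu_h(s_o)-\mu^+(s_o)$. This does not depend on $R$ and vanishes as $h\downarrow0$. Hence $\mathbb E|X_R^0-Y_R^0|\to0$.

Now $Y_R^0=m_R^{\rm inf}$. Under $\mu^+$, the limit of $m_R^{\rm inf}$ is thus a function of $y$ alone. By symmetry, the same is true under $\mu^-$.

*The phase.* If $\mu^+\ne\mu^-$, then $\mathbb G$ is infinite and $\{j:\mu^+(s_j)\ge\varepsilon\}$ is nonempty for some rational $\varepsilon>0$. By the mass-transport principle [18], this set is almost surely infinite.

Since $\mu^+$ is extremal, the set contains an infinite sequence whose off-diagonal covariances are summable. Along it, averages of $\tanh y_j$ have vanishing variance. Their means are at least $\omega\varepsilon$ under $\mu^+$ and at most $-\omega\varepsilon$ under $\mu^-$. So $y$ determines the phase.

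Under $\mu$, the limit of $m_R^{\rm inf}$ is therefore a function of $(\mathbb G,y)$. By the tower property it equals $\mathbb E[s_o\mid\mathbb G,y]$.

*Conclusion.* For $R\ge r$, the three laws in the statement lie between $\mathcal F_r^{\rm loc}\nu_R$ and $\mathcal F_r^{\rm inf}\nu_R$. Letting $R$ and then $r$ diverge gives convergence of all even moments, and hence weak convergence. By Lemma 5 and flip symmetry, every limit point of $\mathcal F_N\nu$ likewise lies between $\mathcal F_r^{\rm loc}\nu$ and $\mathcal F_r^{\rm inf}\nu$. ∎

In particular, Proposition 3 and Lemma 4 hold with $\mathcal F$ in place of $\mathcal F_N$.

## Appendix C: Proof of Theorem 1(i)

Let $\nu\ne\delta_0$, $\nu_L=\mathcal F^L\nu$ and $q_L=q(\nu_L)$. Let $B_r=\mathbb E\sum_{j\in\Lambda_r(o)}C_{oj}^2$, and let $n_r$ be the largest possible size of a ball of radius $r$. Applying Cauchy–Schwarz to the statistic $\sum_{j\in\Lambda_r(o)}C_{oj}x_j$ gives

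$$q_{L+1}\ge\frac{\lambda q_LB_r^2}{B_r+\lambda q_Ln_r^2}.\tag{C1}$$

In particular, no $\nu_L$ equals $\delta_0$.

**The case $\lambda B>1$.** Choose $r$ with $\lambda B_r>1$. Then (C1) gives $\inf_Lq_L>0$. The sequence $\nu_L'=\mathcal F^L\delta_1$ is decreasing and dominates $\nu_L$. It converges to some $\nu_*\ne\delta_0$, which is a fixed point by Lemma 6.

Suppose that $b^2\le1/2$. The function $\lambda q/t$ is continuous and less than one on the compact set of laws with $q\ge\inf_Lq_L$. By (2), $[\Psi(\nu'_L)-\Psi(\nu_L)]/q_L$ decays geometrically.

Suppose instead that $b^2>1/2$. Then (1) gives $\lambda\ge\max\{30,5\ln2\Delta\}$. By (C1) with $r=0$, $\liminf q_L\ge1-1/\lambda>4/5$. Lemma 4 gives $\tilde\Psi(\nu'_L)-\tilde\Psi(\nu_L)\to0$.

In both cases, any limit point of $\nu_L$ is dominated by $\nu_*$ and gives the same integral to a strictly convex function. It therefore equals $\nu_*$.

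**The case $\lambda B\le1$.** Use the interpolation (A4) from $\delta_0$ to $\nu$, with $f(u)=u^2$ and observations restricted to a finite ball. It gives

$$\mathbb E\,m_o^2=c\int_0^1d\tau\,\mathbb E_\tau\sum_j\int\frac{b^2u^2\,\Sigma_{oj}^2}{1-b^2u^2m_j^2}\,\nu(du).\tag{C2}$$

The measure $\mu$ is a limit of finite zero-field ferromagnets, obtained by merging the exterior of a ball into one vertex. So (A1) applies, and $\Sigma_{oj}^2/(1-b^2u^2m_j^2)\le C_{oj}^2\Sigma_{jj}$.

Use $\Sigma_{jj}\le1$ for $j\ne o$, and $\mathbb E_\tau\Sigma_{oo}\le1/(1+\tau\lambda q(\nu))$. Letting the ball grow and applying the result to $\nu_L$, we get

$$q_{L+1}\le\lambda(B-1)q_L+\ln(1+\lambda q_L).$$

This forces $q_L\to0$, so $\nu_*=\delta_0$. ∎

## Appendix D: Belief Propagation and the optimal overlap

### 1. The tree of balls

Fix $R$ and $L$, and declare a vertex $i$ to be a centre of generation $0$. Each centre $v$ of generation less than $L$ has a block $\Lambda_R(v)$. Every observation touching this block, except the one through which $v$ was reached, leads to a child centre at its other endpoint. Centres of generation $L$ are leaves.

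Let $U$ be the union of the blocks. Call the exploration *regular* if the blocks are disjoint and non-adjacent in $G_N$, no leaf lies in $U$, and $|U|\le\ln N$.

For uniform $i$ and any $s$, the exploration is regular with probability $1-o(1)$. Up to total variation $o(1)$, each site of each block has Poisson$(c)$ children, placed independently and uniformly in $V$.

Given messages $m_w$ at the leaves, work towards the root. Site $j$ receives the field

$$y_j=\sum_{w\text{ child at }j}\operatorname{atanh}(bJ_{jw}m_w).$$

Each centre computes its message from these fields, by the rule $m_R^{\rm loc}$ throughout or by $m_R^{\rm inf}$ throughout. Denote the choice by $\bullet$. On ball types that do not occur in $\mathbb G$, let the local rule return $0$.

Suppose that the leaves carry $m_w=\pm\varepsilon$, where the signs $s_wm_w/\varepsilon$ are independent with mean $\varepsilon$ and independent of the rest of the tree. The products $s_vm_v$ depend only on these signs, on the noise variables $J_{jw}s_js_w$, and on the spins of each ball $\Lambda_{R+1}(v)$ up to a global flip.

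By Lemma 5, we may replace these balls by independent samples from $(\mathbb G,o,\mu)$, at a cost $o(1)$ in total variation. A child then supplies exactly an observation $(u,\xi)=(|m_w|,J_{jw}\operatorname{sign}m_w)$ as in Section II B, with ties broken by a fair coin. By induction,

$$\lim_N\mathbb E|m_i|=\lim_N\mathbb E[s_i\operatorname{sign}m_i]=\Omega\big((\mathcal F_R^\bullet)^L\delta_\varepsilon\big).\tag{D1}$$

By Lemma 6 and Theorem 1(i), for each $\varepsilon\in(0,1]$ this tends to $\Omega(\nu_*)$ as $R\to\infty$ and then $L\to\infty$.

### 2. The upper bound

Take the informed rule with $m_w=s_w$ at the leaves. On a regular exploration, $m_i$ is exactly the posterior mean of $s_i$ given all observations and $s_{V\setminus U}$.

Let $\hat\sigma$ be any estimator and let $O=O(s,\hat\sigma)$. Let $O'$ be the same sum with the sites of $U$ omitted. Put $\varphi(x)=\max(-1,\min(1,x/\eta))$. Then

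$$\mathbb E|O|\le\eta+\mathbb E[s_i\hat\sigma_i\varphi(O)]=\eta+\mathbb E[s_i\hat\sigma_i\varphi(O')]+o(1)\le\eta+\mathbb E|m_i|+o(1).$$

By (D1), $\limsup O_N^{\rm opt}\le\Omega(\nu_*)$. This proves (ii) and (iii) when $\lambda B\le1$. From now on, $\lambda B>1$.

### 3. A rough estimate

**Lemma 7.** *Fix $\rho\ge1$, $\gamma>1$ and $\eta>0$. There are $\varepsilon>0$ and a randomized polynomial-time algorithm with the following property. Let $s\in\{\pm1\}^n$ be observed with mean degree $c+o(1)$. Let $K$ be a known symmetric matrix with absolute row sums at most $\rho$, and suppose that*

$$a_1=\frac{s^{\mathsf T}Ks}n\ge\frac12,\qquad a_2=\frac{\operatorname{Tr}K^2}n\ge1,\qquad\frac{\lambda a_1^2}{a_2}\ge\gamma .$$

*Then, with probability at least $1-\eta-o(1)$ uniformly in $s$ and $K$, the algorithm's output list contains some $\sigma$ with $|O(s,\sigma)|\ge2\varepsilon$.*

*Proof.* We write $c$ for the actual mean degree, decreasing $\gamma$ slightly if necessary. To an observation $e=(i,j,J)$ attach $A_e=J(\mathbf e_i\mathbf e_j^{\mathsf T}+\mathbf e_j\mathbf e_i^{\mathsf T})$. With $\ell=\lceil3\log_\gamma n\rceil$, let

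$$X=\sum_{e_1,\dots,e_\ell\text{ distinct}}A_{e_1}KA_{e_2}K\cdots KA_{e_\ell}.$$

Integration against the Poisson intensity gives

$$\int A_e=\frac{cb}n\,ss^{\mathsf T},\qquad\int(A_e)_{ij}(A_e)_{i'j'}=\frac cn(\delta_{ii'}\delta_{jj'}+\delta_{ij'}\delta_{ji'}).\tag{D2}$$

By the Mecke formula [15], $\mathbb E\,s^{\mathsf T}Xs/n=(cba_1)^\ell/a_1$.

*Diagrams.* We estimate $T(M)=\mathbb E\operatorname{Tr}(MXMX^{\mathsf T})$ for $M=I$ and for $M=P=ss^{\mathsf T}/n$. The Mecke formula expands it over diagrams. A diagram matches $k$ positions of the first word with $k$ positions of the second, and selects for each pair one of the two orientations in (D2).

Regard summation indices as nodes. They are joined by $2\ell-2$ links $K$ and two closing links $M$. Nodes of unmatched observations have degree one and carry a factor $s$. Nodes of matched observations have degree two. The diagram factorizes into $2(\ell-k)$ paths and some cycles.

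A component with $l$ links has absolute value at most $n\rho^l$. A path made of one $K$ equals $na_1$, and a cycle made of two $K$'s equals $na_2$.

Let $k-p$ be the number of cycles of the last kind. They join the matched observations into $p$ segments, each copied forwards or backwards between the words. There are at most $(2\ell^3)^p$ diagrams with $p$ segments.

Let $z$ count the other cycles. Their nodes are among the $2p$ segment ends. At most $4p+2$ links lie outside the two exactly evaluated kinds of component. After division by $(cba_1)^{2\ell}$, a diagram is thus bounded by

$$(2\rho)^{6p+2}\,\gamma^{-k}\,n^{z-p}.\tag{D3}$$

Each node of a cycle meets one link on the side of each word. The length of a cycle therefore has the parity of its number of closing links. Among the $z$ cycles, those without a closing link have length at least four, so $z\le2+p/2$. There are three cases with $k\ge1$.

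- If $k=\ell$, then $\gamma^{-k}\le n^{-3}$, and these diagrams sum to $o(1)$.
- If $z<p$, then $n^{z-p}\le n^{-p/6}$, and these diagrams also sum to $o(1)$.
- Suppose that $k<\ell$ and $z\ge p$. The number $w$ of segment ends lying on paths is at least one, and
$$0\ge2(p-z)=w+\sum_{\text{the }z\text{ cycles}}(\text{length}-2).$$
So some closing link is a loop. With one loop, every other cycle has length at least three, which forces $w=z=p=1$. With two loops, every other cycle has length at least four, which forces $w=z=p=2$. The matched observations therefore form a common prefix and a common suffix, one of which may be empty. There are at most $k+1$ such diagrams.

Since $\sum_k(k+1)\gamma^{-k}<\infty$, we obtain $T(I)\le M_0(cba_1)^{2\ell}$, where $M_0$ depends only on $\rho$ and $\gamma$.

For $M=P$, a loop has value $1$ instead of $n$. Only $k=0$ then contributes at leading order, and it gives the square of the mean. So $s^{\mathsf T}Xs$ concentrates. By Markov's inequality, for some $\alpha=\alpha(\rho,\gamma,\eta)>0$,

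$$s^{\mathsf T}Xs\ge\alpha n\|X\|_F>0\tag{D4}$$

with probability at least $1-\eta-o(1)$.

*Computation.* Colour the observations uniformly with $\ell$ colours. Dynamic programming over sets of colours computes the sum over words with distinct colours in time $2^\ell n^{O(1)}$. Multiplied by $\ell^\ell/\ell!\le e^\ell$, this is an unbiased estimate of $X$.

The sum of the absolute values of all terms in all entries of $X$ has mean at most $nc^\ell\rho^{\ell-1}$. All these factors, and $(cba_1)^{-\ell}$, are polynomially bounded. Averaging polynomially many colourings therefore gives Frobenius error $o((cba_1)^\ell)$ in probability. This preserves (D4) with a smaller $\alpha$.

*Rounding.* Normalize $\|X\|_F=n$ and clip the entries to $[-2/\alpha,2/\alpha]$. Clipping changes $s^{\mathsf T}Xs$ by at most $\alpha n^2/2$. Some clipped row therefore has inner product at least $\alpha n/2$ with $s$ or $-s$.

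That row is $2/\alpha$ times the average of the vectors $(\operatorname{sign}(X_{ij}-x))_j$ over uniform $x\in[-2/\alpha,2/\alpha]$. One of these has absolute overlap at least $\alpha^2/4$. Output all threshold vectors of all rows, and set $\varepsilon=\alpha^2/8$. ∎

### 4. The algorithm

Choose $r$ with $\lambda B_r>1$. For $i,j$ at distance at most $r$, let $K_{ij}$ be their correlation in $\Lambda_{r'}(i)\cup\Lambda_{r'}(j)$ with plus boundary. Let $K_{ij}=0$ otherwise.

By Lemma 5, $a_1$ and $a_2$ converge in probability to constants, which tend to $B_r$ as $r'\to\infty$. For large fixed $r'$, the hypotheses of Lemma 7 thus hold with high probability. They still hold after deleting any $\ln N$ vertices.

Set aside each observation with probability $N^{-1/2}$, as a test set. Let $\mathcal S(\sigma,\sigma')$ be the average of $J\sigma_i\sigma_j'/b$ over this set. By Hoeffding's inequality, with high probability

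$$\mathcal S(\sigma,\sigma')=O(s,\sigma)O(s,\sigma')+o(1)\tag{D5}$$

uniformly over any polynomial family of configurations built without the test set.

Using the remaining observations, do the following for each vertex $i$.

1. Explore from $i$, and declare failure if the exploration is not regular.
2. Apply Lemma 7 to the observations inside $V\setminus U$, extending its outputs by $+1$ on $U$. Keep the output $\sigma^i$ with the largest score $\mathcal S_i=\mathcal S(\sigma^i,\sigma^i)$. Declare failure if $\mathcal S_i<\varepsilon^2$.
3. Give each leaf the message $\pm\varepsilon\sigma^i_w$, choosing $+$ independently with probability $(1+\varepsilon/\sqrt{\mathcal S_i})/2$.
4. Compute $m_i$ with the local rule.

Let $i_0$ be the first vertex that does not fail. Return

$$\hat\sigma_i=\operatorname{sign}\big(\mathcal S(\sigma^i,\sigma^{i_0})\,m_i\big),$$

with arbitrary values at failed vertices. This takes polynomial time.

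Put $\zeta_i=\operatorname{sign}O(s,\sigma^i)$. Given the exploration, the observations inside $V\setminus U$ are still Poisson. So a uniform $i$ fails with probability at most $\eta+o(1)$.

Given $s$ and $U$, the pair $(\sigma^i,\mathcal S_i)$ is independent of the leaf positions and of the noise on the tree. Outside the failure event, the signs $\zeta_is_wm_w/\varepsilon$ at the leaves are thus conditionally independent, with mean $\varepsilon+o(1)$ by (D5). The local rule is odd, so (D1) applies to $\zeta_im_i$, up to an event of probability $\eta+o(1)$.

By (D5) again, $\operatorname{sign}\mathcal S(\sigma^i,\sigma^{i_0})=\zeta_i\zeta_{i_0}$ at all vertices that do not fail. Hence

$$\mathbb E|O(s,\hat\sigma)|\ge\mathbb E[\zeta_{i_0}s_i\hat\sigma_i]\ge\Omega\big((\mathcal F_R^{\rm loc})^L\delta_\varepsilon\big)-2\eta-o(1).$$

The constant $\varepsilon$ does not depend on $R$ or $L$. Choosing $L$ large and then $R$ large makes the limit at least $\Omega(\nu_*)-3\eta$. Since $\eta$ is arbitrary, this proves (iii), and with the upper bound it proves (ii). ∎

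## Appendix E: Proof of Theorem 2

**A criterion.** Let $G_0$ have $n_0$ vertices, let $\mathsf h$ be the entropy per site of its Boltzmann measure, and let $B=n_0^{-1}\sum_{i,j}C_{ij}^2$. We claim that both conclusions of Theorem 2 hold if

$$4\mathsf h<\lambda<1/B.\tag{E1}$$

Formula (C2) holds for any flip-symmetric prior. As $q(\nu)\to0$, the finitely many fields tend to zero in probability, uniformly in $\tau$. Thus $q(\mathcal F\nu)=(\lambda B+o(1))\,q(\nu)$, and $\delta_0$ attracts every law with small $q$.

With high probability, the signal lies in a typical set of size $e^{N(\mathsf h+o(1))}$. Maximize the average of $J\sigma_i\sigma_j$ over this set. The signal scores $b+o(1)$.

Condition on the number of observations, which is $(1+o(1))cN/2$. By Hoeffding's inequality, a fixed $\sigma$ with $|O(s,\sigma)|\le\delta$ scores at least $b(1-\delta^2)$ with probability at most

$$\exp\big(-N\lambda(1-2\delta^2)^2/4+o(N)\big).$$

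For small $\delta$, a union bound shows that the maximizer has absolute overlap greater than $\delta$ with high probability. This proves the claim.

**The graph.** Let $\mathsf H$ be a $16\times16$ Hadamard matrix. On 33 logical spins $g,z_1,\dots,z_{16},x_1,\dots,x_{16}$, consider

$$\mathcal E=\Big(\sum_l(g-z_l)-2g\Big)^2+\sum_a\Big(2x_a-\sum_l\mathsf H_{al}(g-z_l)\Big)^2 .$$

It vanishes exactly when a single $l$ has $z_l=-g$ and $x_a=g\mathsf H_{al}$ for all $a$. There are 32 such configurations. Under their uniform law, the $x_a$ are pairwise uncorrelated.

Denote the logical spins by $t_p$. Up to a constant, $\mathcal E=\sum_{p<p'}k_{pp'}t_pt_{p'}$ with integer coefficients. Replace each $t_p$ by a complete bipartite graph with sides $V_p^+$ and $V_p^-$. The sides have size $n^2$ for the spins $x_a$ and size $n$ for the others. Add $|k_{pp'}|$ edges between $V_p^+$ and $V_{p'}^{\operatorname{sign}k_{pp'}}$. This defines $G_0$.

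Each bipartite graph is $n$-edge-connected. If $n>\sum|k_{pp'}|$, every minimizer of $\sum_{(i,j)}s_is_j$ therefore takes the values $\pm t_p$ on $V_p^\pm$. The minimizers then correspond exactly to the 32 zeros of $\mathcal E$.

Let $\kappa\to-\infty$ and then $n\to\infty$. We get $n_0\mathsf h\to\ln32$ and $B/n_0\to1/16$. Hence

$$4\mathsf hB\to\frac{\ln32}4<1,\qquad B\to\infty .$$

Fix $n$ and a finite $\kappa<0$ with $4\mathsf hB<1$ and $1/B\le c/2$. Any $\lambda$ satisfying (E1) then has $b^2=\lambda/c\le1/2$. ∎
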